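# Subspace Segmentation without Row Space Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Representation (LRR) and its divide-and-conquer version, DFC-LRR, segment independent subspaces by recovering the row space of the clean data. One nonzero outlier in the span of the clean data makes that recovery impossible for both. We show that the segmentation can still be computed. Suppose that each of $k$ independent $d$-dimensional subspaces holds at least $N\ge 8d^2$ points in general position, and that up to $N-4d$ outliers are placed arbitrarily. We give a deterministic polynomial-time algorithm that forms $k$ groups and misplaces fewer than $2d$ clean points in total. With $N$ outliers this is impossible, while the guarantee for LRR stops at $0.03N/d$. For any fixed $c>0$, a multi-round version tolerates $\Omega(N)$ outliers with only $N=O(d^{1+c})$ points per subspace. We also show that substantially fewer errors would improve on RANSAC for worst-case subspace recovery, and that methods which only test linear dependence need exponentially many tests.

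## 1 Introduction

Images of several faces, or trajectories of several rigid bodies, are commonly modeled as points on a union of low-dimensional subspaces. *Subspace segmentation* is the task of grouping the points by subspace. The LRR program of Liu et al. [2, 3],

$$\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad M=MZ+S, \tag{1}$$

does this by recovering the row space of the clean part $L_0$ of the data $M=L_0+S_0$. Talwalkar et al. [1] showed that the same row space can be recovered from small subproblems solved in parallel.

Both guarantees assume that the span of the outliers meets the span of the clean data only in zero. This assumption is least plausible at the scale that [1] targets, where outliers outnumber the ambient dimension. It also fails if one outlier is the sum of two clean points.

Two features of [1] suggest that recovery could be bypassed. Its authors stress that their goal is segmentation, which asks for less than matrix recovery. Their SLR-graph, introduced without analysis, uses LRR affinities only to shortlist neighbors and leaves the decision to a local fit. We therefore ask: *can affinities of this kind still produce useful shortlists, and hence a segmentation, when the outliers are arbitrary and the row space is out of reach?*

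Earlier efficient methods that tolerate many outliers restrict either the outliers or the distribution of the inliers (see the discussion in [13]).

- Outliers are random in [5], in general position in [6], and randomly perturbed in [7].
- Recovery by Tyler's estimator requires the target to be the densest subspace [8]. This fails for equally populated subspaces with outliers in their sum.
- List-decoding algorithms [9, 10] allow even a majority of arbitrary outliers, but need distributional assumptions. The fixed-polynomial-time algorithm of [10] takes about $(m/\alpha)^{16}$ samples in $\mathbb R^m$, an $\alpha$ fraction of them from an isotropic, certifiably hypercontractive law.
- RANSAC needs only general position of the inliers, but takes time exponential in the subspace dimension at a constant outlier fraction [11, 12].

To our knowledge, no published polynomial-time algorithm segments even two subspaces under a constant fraction of arbitrary outliers, assuming only general position of the inliers. We make three contributions.

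**Algorithm:** We introduce Divide-Shortlist-Combine (DSC), which draws shortlists from a rescaled form of the LRR affinity. It encloses each subspace in one of less than twice the dimension. Such an enclosure need not identify the subspace, but it separates it from the others.

**Analysis:** DSC works essentially up to the information-theoretic breakdown point, with no condition on angles, coherence or magnitudes. With several rounds, it tolerates a constant outlier fraction from an almost linear number of points.

**Limits:** Removing the few remaining errors is at least as hard as exact subspace recovery. We also prove unconditionally that rank computations alone cannot replace the affinities.

Section 2 describes the algorithm, Section 3 states its guarantees, and Section 4 gives the limits. We conclude in Section 5, and all proofs are in the appendices.

**Notation.** The matrix $M\in\mathbb Z^{m\times n}$ has columns $x_1,\dots,x_n$, which we identify with their indices. Running times refer to its bit length. We write $\langle H\rangle$ for the span of the columns in $H$, and $U_M\Sigma_MV_M^\top$ for the compact SVD.

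## 2 Segmentation by Shortlisting

### 2.1 Segmentation with Arbitrary Outliers

The columns have an unknown partition $[n]=I_1\cup\dots\cup I_k\cup O$. The subspaces $U_a=\langle I_a\rangle$ are independent, with dimensions $d_a\ge1$. The inliers are in *general position*: any $d_a$ columns of $I_a$ are linearly independent. This holds almost surely for points drawn from any density on $U_a$. Consequently,

$$\dim\langle H\rangle=\sum_a\min(|H\cap I_a|,d_a)\quad\text{for every set } H \text{ of inliers}. \tag{2}$$

Nothing is assumed about the $q=|O|$ outliers.

**Definition 1.** A family of disjoint groups of columns *segments* $\mathcal S\subseteq[k]$ *with at most $z$ errors* if it contains distinct groups $H(a)$, $a\in\mathcal S$, with $\sum_{a\in\mathcal S}|I_a\setminus H(a)|\le z$. Subspaces outside $\mathcal S$ are *lost*.

Outliers may be placed in any group, or in none.

### 2.2 Divide-Shortlist-Combine (DSC)

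DSC takes a bound $d$ with $\max_a d_a\le d\le m$, integers $\rho\ge1$ and $\tau\ge2$, and an accuracy $\epsilon$. It uses the routine $\mathrm{Peel}(H,t)$, which returns $B_1,\dots,B_t$, where $B_i$ is a maximal linearly independent subset of $H\setminus(B_1\cup\dots\cup B_{i-1})$. This is the linear analogue of the forest decomposition in [19].

**D step - Divide the columns into independent blocks:** Compute $(B_1,\dots,B_\rho)=\mathrm{Peel}([n],\rho)$, and let $J$ be the union of the blocks.

**S step - Shortlist neighbors:** Use Lemma 2 to find an invertible $T$ such that the unit vectors $u_j=Tx_j/\|Tx_j\|$ satisfy $\sum_{j\in J}u_ju_j^\top\preceq(1+\epsilon)\rho I$. Set

$$A_{ij}=\frac{\langle u_i,u_j\rangle^2}{(1+\epsilon)\rho},\qquad i,j\in J.$$

When $\sum_j u_ju_j^\top=\rho I$, the matrix $[\langle u_i,u_j\rangle/\rho]$ is the shape interaction matrix [4] of the rescaled columns, that is, their noiseless LRR solution.

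Each row $w$ of $A$ has sum at most one. For each row and each integer $1\le\sigma\le2d-1$, lay half-open intervals of lengths $\sigma w_j$ end to end, starting at zero. An offset $\xi\in[0,1)$ defines the *shortlist* of those $j$ whose interval meets $\xi+\mathbb Z$. This is systematic sampling [20], and the offsets give at most $n+1$ different shortlists. The spans of all the shortlists are the *candidates*.

**C step - Combine candidates into groups:** Process the candidates in order of nondecreasing dimension. For a candidate $F$, let $H$ be the set of all unassigned columns of $M$ that lie in $F$. Compute $(B'_1,\dots,B'_\tau)=\mathrm{Peel}(H,\tau)$, delete from $H$ the columns outside $\langle B'_\tau\rangle$, and repeat until nothing changes. If $H$ is then nonempty, output it as a group and mark its columns assigned.

**Runtime:** There are $O(dn^2)$ candidates, and every step runs in polynomial time in rational arithmetic. We have not optimized the polynomial.

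The rescaling is a one-sided form of the radial isotropic position of Barthe and Forster [14, 15], which Hardt and Moitra [6] connected to subspace recovery. Dvir, Saraf and Wigderson [17] used the fact that low-dimensional sets are strongly correlated in this position. A one-step normalization of the shape interaction matrix appears in [18].

### 2.3 DSC with Several Rounds

A row of $A$ may be supported on only about $\rho$ columns, which is too few when $\rho\ll d$. We then compute affinities between spans of increasingly long lists of columns.

Fix a number of rounds $p$, and let $b=\lceil d^{1/p}\rceil$. In round $\ell=0,\dots,p-1$, each $g\in J$ owns a list of $s=b^\ell$ elements of $J$, with repetitions allowed. Let $C_{gj}$ count the occurrences of $j$ in list $g$. All row and column sums of $C$ equal $s$, and initially $C=I$. A round has four parts.

1. Divide the lists among $t=\rho s$ blocks. In round 0, use $B_1,\dots,B_\rho$. In later rounds, assign the lists independently and uniformly at random. In each block, *keep* a maximal linearly independent family of list entries. Let $V_g$ be the span of the kept entries of list $g$.
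2. Use Lemma 2 to find $T$ such that the orthogonal projections $P_g$ onto $TV_g$ satisfy $\sum_gP_g\preceq(1+\epsilon)tI$. Set
$$A_{gh}=\frac{\operatorname{tr}(P_gP_h)}{(1+\epsilon)\rho s^2}.$$
3. Form candidates from the rows of $W=AC/s$, as in the S step.
4. Let $y=\mathbf 1-(1-\epsilon)A\mathbf 1$ and $\tilde A=(1-\epsilon)A+yy^\top/(\mathbf 1^\top y)$. Draw independent permutation matrices $\Pi_1,\dots,\Pi_b$ with mean $\tilde A$, and replace $C$ by $(\Pi_1+\dots+\Pi_b)C$.

Since $\dim V_g\le s$, the nonnegative matrices $A$ and $W$ have

$$\text{row sums at most }1\quad\text{and}\quad\text{entries at most }1/(\rho s). \tag{3}$$

Thus $\tilde A$ is doubly stochastic, and a Birkhoff decomposition supplies the permutations. Round 0 produces the candidates of the S step. After one D step, we run the $p$ rounds independently $\lceil\log_2(n/\delta)\rceil$ times and pass all candidates to one C step.

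## 3 Theoretical Analysis

### 3.1 Conditions for Row Space Recovery

Let $L_0$ and $S_0$ be $M$ with the outliers and the inliers, respectively, set to zero. Write $r=\sum_ad_a$ and $\gamma=q/n$. The guarantee for DFC-LRR in [1] builds on the following result.

**Theorem 1 ([3]).** *Suppose that $\operatorname{range}(L_0)\cap\operatorname{range}(S_0)=\{0\}$ and that every row of $V_{L_0}$ has squared norm at most $\mu r/((1-\gamma)n)$. Let $1/\beta=\|M\|\,\|\Sigma_M^{-1}V_M^\top V_{L_0}\|$. If*

$$\frac{\gamma}{1-\gamma}\le\frac{324\beta^2}{49(11+4\beta)^2\mu r},$$

*then, for a suitable $\lambda$, the column space of every optimal $Z$ in (1) equals the row space of $L_0$.*

The range condition is necessary. If it fails, some vector lies in $\ker M\setminus\ker L_0$, so the row space of $M$ does not contain that of $L_0$. But the columns of an optimal $Z$ lie in the row space of $M$ [3, Lem. 1], and the same holds for the DFC-LRR subproblems.

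The outlier bound is also restrictive. The squared row norms of $V_{L_0}$ on $I_a$ sum to $d_a$. A $d$-dimensional subspace with $N$ points therefore forces $\mu r\ge(1-\gamma)nd/N$. Since $\beta\le1$, Theorem 1 covers at most $0.03N/d$ outliers.

### 3.2 Segmentation up to the Breakdown Point

Our main result drops the range condition and tolerates $N$ outliers.

**Theorem 2.** *Suppose that $d_a=d$ and $|I_a|\ge N\ge8d^2$ for all $a$. Run the deterministic algorithm of Section 2.2 with*

$$\rho=\lfloor2N/d\rfloor,\qquad\epsilon=1/(8d),\qquad\tau=\lceil N/(2d)\rceil+1.$$

*For any $q$ outliers, it loses at most $(1+8d/N)\,q/N$ subspaces and segments the rest with at most $2dq/N$ errors. Moreover:*

*(a) If $q\le N$, no subspace is lost.*

*(b) If $q\le N-4d$, then $H(1),\dots,H(k)$ are the $k$ largest groups.*

*(c) If $q<N/(2d)$, there are no errors and $\langle H(a)\rangle=U_a$ for all $a$.*

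Part (b) is optimal up to the additive $4d$. To see this, let $k\ge2$ and take $k+1$ independent subspaces with $N$ points each. Any one of them could be the outliers. Making fewer than $N/2$ errors in all of these cases requires $k+1$ groups.

For $q\le N$, the total number of errors is at most $2d$, however large $k$ and $n$ are. For larger $q$, each lost subspace costs the adversary nearly $N$ outliers.

### 3.3 High Probability Segmentation from Few Points

Several rounds remove the need for $d^2$ points per subspace. The next theorem also allows unequal and unknown dimensions.

**Theorem 3.** *Let $p\ge1$ and $\rho\ge512\cdot9^p\lceil d^{1/p}\rceil$ be integers, and suppose that $|I_a|\ge(\rho+1)d_a$ for all $a$. Run DSC with $p$ rounds, $\epsilon=3^{-p}/16$ and $\tau=\lceil\rho/2\rceil+1$. For any $q$ outliers, with probability at least $1-\delta$, the lost subspaces have total dimension at most $17p\,3^pq/\rho$, and the rest are segmented with at most $2q/\rho$ errors. The expected running time is polynomial in the input length and $\log(1/\delta)$, with a degree independent of $p$.*

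For equal dimensions and fixed $p$, it follows that $N=O(d^{1+1/p})$ points per subspace suffice to segment every subspace against $\Omega(N)$ outliers. Taking $p=\lceil\sqrt{\log d}\,\rceil$ gives $N=d^{1+o(1)}$ points and $N/d^{o(1)}$ outliers.

## 4 Limits

### 4.1 The Remaining Errors

Consider recovering a single $d$-dimensional subspace exactly from $N$ points in general position and $q$ arbitrary outliers. RANSAC takes polynomial time when $q/N=O(\log n/d)$ [11, 12], and we know of no better bound under these assumptions alone.

**Theorem 4.** *Let $z=z(d)\le2d$ be an efficiently computable nonnegative integer. Suppose that a deterministic polynomial-time algorithm segments all subspaces with at most $z$ errors on every instance of Theorem 2(a). Then a $d$-dimensional subspace $U$ can be recovered in polynomial time, given $d$, $N\ge8d^2$, and $N$ points in general position on $U$ mixed with at most $N/(4z+2)$ arbitrary points off $U$.*

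Reducing our $2d$ errors to $d^{1-c}$ would thus give exact recovery at outlier ratio $\Omega(d^{c-1})$. This is a reduction, and we do not claim an unconditional lower bound on the number of errors.

### 4.2 Rank Computations Are Not Enough

RANSAC and the randomized algorithm of [6] access the data only through ranks of sets of columns. So does DSC, apart from its affinities. The next theorem shows that this exception is essential.

**Theorem 5.** *Let $k=2$, $d_1=d_2=d$, $|I_1|=|I_2|=N\ge d$ and $\gamma=q/n$. There is a distribution on such instances for which any algorithm that accesses $M$ only through $Q$ rank queries segments both subspaces with at most $N/4$ errors with probability at most*

$$2Qe^{-\gamma^2d}+2ne^{-N/8}.$$

For constant $\gamma$, constant success probability requires $e^{\Omega(d)}$ queries.

## 5 Conclusion

Independent subspaces can be segmented efficiently far beyond the range in which LRR recovers their row space. Rescaled affinities give shortlists that contain about half of their points from one subspace, and that is enough to separate the subspaces.

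Like the theory in [1, 3], our results concern inliers that lie exactly on their subspaces. Unlike that theory, they assume general position and do not in general identify the outliers. We leave open the treatment of dense noise, and whether $O(d)$ points per subspace suffice against a constant fraction of outliers.

## Appendix A: Proof of Theorem 2

We analyze the three steps in turn and assemble the results in Section A.4. The lemmas allow unequal dimensions and any round, so that they also serve for Theorem 3.

### A.1 Analysis of the D Step

Let $J_a=J\cap I_a$. Each block is independent, so $|J_a|\le\rho d_a$. Define $e_a=\rho d_a-|J_a|$ if $|I_a\setminus J|\ge d_a$, and $e_a=0$ otherwise.

**Lemma 1.** $\sum_ae_a\le q$.

*Proof.* Let $\mathcal S=\{a:|I_a\setminus J|\ge d_a\}$. Columns outside $J$ lie in every $\langle B_i\rangle$, so $U_a\subseteq\langle B_i\rangle$ for $a\in\mathcal S$. Modulo $\bigoplus_{a\notin\mathcal S}U_a$, the block $B_i$ therefore spans at least $\sum_{a\in\mathcal S}d_a$ dimensions. Hence

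$$|B_i\cap O|+\sum_{a\in\mathcal S}|B_i\cap I_a|\ge\sum_{a\in\mathcal S}d_a.$$

Sum over $i$. ∎

### A.2 Analysis of the S Step

The next lemma is a one-sided case of Brascamp–Lieb scaling [14, 16]. We include the standard potential argument.

**Lemma 2.** *Let integer matrices $X_g$ with $m$ rows be divided into $t$ blocks, so that within each block all their columns are linearly independent. For rational $\epsilon\in(0,1)$, one can compute, in time polynomial in the input length and $1/\epsilon$, an invertible rational $T$ for which the orthogonal projections $P_g$ onto $\operatorname{range}(TX_g)$ satisfy $\sum_gP_g\preceq(1+\epsilon)tI$.*

*Proof.* For invertible $T$ with $\|T\|\le1$, define

$$\Phi(T)=\sum_g\log\det(X_g^\top T^\top TX_g)-t\log\det(T^\top T),$$

where an empty determinant equals one. Complete the columns of a block to a nonsingular integer matrix $Y$ using coordinate vectors. These vectors have images of norm at most one under $T$, so Fischer's inequality gives

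$$\det(T^\top T)\le\det(Y^\top T^\top TY)\le\prod_{g\text{ in the block}}\det(X_g^\top T^\top TX_g).$$

Thus $\Phi\ge0$. By Hadamard's inequality, $\Phi(I)\le2tm\log\Lambda$, where $\Lambda\ge1$ bounds the column norms.

Start at $T=I$. While the conclusion fails, round an approximate top eigenvector of $\sum_gP_g$ to a dyadic vector $v$ of logarithmic precision with

$$\|v\|\le1,\qquad\sum_gv^\top P_gv\ge(1+\epsilon/2)t.$$

Replace $T$ by $(I-\frac\epsilon8vv^\top)T$. This preserves invertibility and $\|T\|\le1$.

We have $(I-\frac\epsilon8vv^\top)^2=I-\alpha vv^\top$ with $\epsilon/8\le\alpha\le\epsilon/4$. The determinant for $g$ is multiplied by $1-\alpha v^\top P_gv$, and $\det(T^\top T)$ by at least $1-\alpha$. So $\Phi$ changes by at most

$$-\alpha(1+\epsilon/2)t+(\alpha+\alpha^2)t\le-t\epsilon^2/32.$$

There are therefore at most $64m\epsilon^{-2}\log\Lambda$ updates, and the bit length of $T$ grows additively with each. ∎

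Fix a round and a subspace $a$. Let $f=C\mathbf 1_{J_a}/s$, so that $f_g$ is the fraction of list $g$ drawn from $I_a$. Then $\sum_gf_g=|J_a|$, and $(Af)_g$ is the weight that row $g$ of $W$ puts on $I_a$. Let $K$ be the total number of kept entries from $I_a$.

**Lemma 3.**

$$f^\top Af\ \ge\ \frac{K^2}{(1+\epsilon)\rho s^2d_a}-2\sum_gf_g(1-f_g).$$

*Proof.* Let $P'_g\preceq P_g$ be the projection onto the span of the vectors $Tx_j$, for the kept entries $j\in I_a$ of list $g$. Put $A'_{gh}=\operatorname{tr}(P'_gP'_h)/((1+\epsilon)\rho s^2)$. Then $0\le A'_{gh}\le A_{gh}$, and row $g$ of $A'$ has sum at most $\operatorname{tr}(P'_g)/s\le f_g$.

The positive semidefinite matrix $\sum_gP'_g$ has trace $K$, and its range lies in the $d_a$-dimensional space $TU_a$. By Cauchy–Schwarz,

$$\sum_{g,h}\operatorname{tr}(P'_gP'_h)=\Big\|\sum_gP'_g\Big\|_F^2\ge K^2/d_a.$$

Now multiply $f_gf_h\ge1-(1-f_g)-(1-f_h)$ by $A'_{gh}$ and sum over $g,h$. ∎

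Say that a candidate *covers* $a$ if it contains $U_a$ and has dimension less than $2d_a$.

**Lemma 4.** *If a row $w$ of $W$ has entries at most $1/(2d_a-1)$ and weight greater than $(d_a-1)/(2d_a-1)$ on $I_a$, then one of its candidates covers $a$.*

*Proof.* Take $\sigma=2d_a-1$. Every shortlist has at most $\sigma$ members. For uniform $\xi$, it contains $j$ with probability $\sigma w_j$. The expected number of members from $I_a$ exceeds $d_a-1$. Some shortlist therefore has $d_a$ of them, and these span $U_a$. ∎

### A.3 Analysis of the C Step

Call a column of $I_a$ *stray* if it is assigned to a group whose span does not contain $U_a$. Define the *excess* of a group $H$ by

$$\operatorname{ex}(H)=\dim\langle H\rangle-\sum_{a:\,U_a\subseteq\langle H\rangle}d_a.$$

**Lemma 5.** *(i) The number of strays is at most $\sum_H\operatorname{ex}(H)\le q/(\tau-1)$.*

*(ii) Let $\mathcal S$ consist of those $a$ that are covered by a candidate and have at least $\tau d_a$ columns that are not stray. The output segments $\mathcal S$, and every error is a stray.*

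*Proof.* (i) If $U_a\not\subseteq\langle H\rangle$, then $H$ has fewer than $d_a$ columns of $I_a$. By (2), the strays in $H$, together with bases of the subspaces $U_a\subseteq\langle H\rangle$, are independent. So $H$ has at most $\operatorname{ex}(H)$ strays.

When $H$ is output, it contains $\tau$ disjoint bases of $\langle H\rangle$. Each basis has at most $d_a$ columns from each $I_a$, and hence at least $\operatorname{ex}(H)$ columns that are strays or outliers. Thus

$$\tau\operatorname{ex}(H)\le\operatorname{ex}(H)+|H\cap O|.$$

Sum over the disjoint groups.

(ii) For $a\in\mathcal S$, let $F(a)$ be the first processed candidate that contains $U_a$. The processing order gives $\dim F(a)<2d_a$. Every column of $I_a$ assigned earlier is stray, so at least $\tau d_a$ are still unassigned.

In each call to Peel for $F(a)$, at least $d_a$ of these columns remain after the first $\tau-1$ sets are removed. Hence $U_a\subseteq\langle B'_\tau\rangle$, and none of them is deleted. They all join one group $H(a)$.

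Finally, if $F(a)=F(a')$ for distinct $a,a'\in\mathcal S$, then $d_a+d_{a'}\le\dim F(a)<2\min(d_a,d_{a'})$, which is impossible. ∎

### A.4 Proof of the DSC Guarantee

Suppose that $e_a\le N$. Either $|J_a|>|I_a|-d$, or $|J_a|=\rho d-e_a$ with $\rho d\ge2N-d+1$. In both cases,

$$|J_a|\ge N-d+1\ge(1-\epsilon)N.$$

Apply Lemma 3 with $s=1$, $f=\mathbf 1_{J_a}$ and $K=|J_a|$. Some row of $A$ has weight on $I_a$ at least

$$\frac{|J_a|}{(1+\epsilon)\rho d}\ge\frac{1-\epsilon}{2(1+\epsilon)}\ge\frac12-\frac1{8d}>\frac{d-1}{2d-1}.$$

Its entries are at most $1/\rho\le1/(2d-1)$, so $a$ is covered by Lemma 4.

By Lemma 5, there are $z\le2dq/N$ strays. Since $\tau d\le N/2+2d\le3N/4$, a subspace is lost only if $e_a>N$ or more than $N/4$ of its columns are stray. By Lemma 1, the number of such subspaces is at most

$$q/N+4z/N\le(1+8d/N)\,q/N.$$

For (a), $q\le N$ gives $e_a\le N$ and $z\le2d\le N/4$.

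For (b), we have $z<2d$. Each $H(a)$ has more than $N-2d$ columns, and every other group has at most $q+z<N-2d$.

For (c), the total excess is less than one, hence zero. Each $\langle H(a)\rangle$ contains $U_a$ and has dimension less than $2d$, so it equals $U_a$. ∎

## Appendix B: Proof of Theorem 3

Since $|I_a|\ge(\rho+1)d_a$, every subspace has at least $d_a$ columns outside $J$. Thus $|J_a|=\rho d_a-e_a$. Each $\langle B_i\rangle$ contains $U_a$, so $|J|\ge\rho d_a$. Our parameters satisfy $\rho\ge2b/\epsilon^2$ and $p\epsilon\le1$. Until Section B.4, we consider one run of the $p$ rounds.

### B.1 Displacement by Outliers

In a round $\ell\ge1$, let $Y_{c,a}$ be the number of distinct columns of $I_a$ in block $c$, and let $K_{c,a}$ be the number kept. Define

$$e_{a,\ell}=\frac1s\sum_c\big(\min(Y_{c,a},d_a)-K_{c,a}\big)\ge0.$$

By (2), block $c$ has rank at least $\sum_a\min(Y_{c,a},d_a)$. Its rank equals $\sum_aK_{c,a}$ plus its number of kept outlier entries. There are at most $sq$ outlier entries in all, so $\sum_ae_{a,\ell}\le q$.

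Call $a$ *good* if

$$e_a+\sum_{\ell=1}^{p-1}\mathbb E\,e_{a,\ell}\le\epsilon\rho d_a.$$

This property is not random. By Lemma 1 and the preceding bound, the subspaces that are not good have total dimension at most $pq/(\epsilon\rho)=16p\,3^pq/\rho$.

Fix a good $a$. Let $\ell_a$ be the largest $\ell\in\{1,\dots,p-1\}$ with $b^\ell\le\epsilon^2d_a$, or zero if there is none. Since $b^p\ge d_a$, we have $b^{\ell_a+1}>\epsilon^2d_a$, and so

$$\rho b^{\ell_a}\ge2d_a. \tag{4}$$

With $K$ and $f$ as in Lemma 3, define the *deficit* and the *impurity* of round $\ell$ by

$$\kappa_\ell=1-\frac{K}{\rho sd_a},\qquad G_\ell=\frac1{\rho d_a}\sum_gf_g(1-f_g).$$

Both are nonnegative, and $G_0=0$. Lemma 3 gives

$$f^\top Af\ge(1-\epsilon-2\kappa_\ell-2G_\ell)\,\rho d_a. \tag{5}$$

### B.2 Bounding the Deficit

**Lemma 6.** *For $\ell\le\ell_a$, we have $\mathbb E\,\kappa_\ell\le2\epsilon$.*

*Proof.* For round 0, $\kappa_0=e_a/(\rho d_a)\le\epsilon$.

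We next bound the repetitions within lists. Let $R_\ell=\sum_g\sum_{j\in J_a}\binom{C_{gj}}2$ in round $\ell$. For $\ell<\ell_a$, we have $s\le\epsilon^2d_a$. The entries of $y$ lie in $[\epsilon,1]$, so

$$\tilde A_{gh}\le\frac{1-\epsilon}{\rho s}+\frac1{\epsilon|J|}\le\frac1{\rho s}.$$

Hence $\tilde AC$ has entries at most $1/\rho$, and its column sums are $s$. Taking expectations over the independent permutations,

$$\mathbb E_\Pi R_{\ell+1}=bR_\ell+\binom b2\sum_g\sum_{j\in J_a}(\tilde AC)_{gj}^2\le bR_\ell+\frac{b^2s|J_a|}{2\rho}.$$

Since $R_0=0$, induction gives $\mathbb ER_\ell\le\ell bs|J_a|/(2\rho)$ for $\ell\le\ell_a$, where $s=b^\ell$.

Now fix $1\le\ell\le\ell_a$. Let $X_c$ count the entries from $I_a$ in block $c$, with multiplicity. Then $X_c-Y_{c,a}$ is at most the number of equal pairs among those entries. Two different lists share a block with probability $1/t$, so

$$\mathbb E\sum_c(X_c-Y_{c,a})\le\mathbb ER_\ell+\frac{|J_a|s^2}{2t}\le\frac{pb}{2\rho}\,td_a\le\frac\epsilon2\,td_a.$$

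Given the lists, $X_c$ is a sum of independent variables in $[0,s]$. Its mean is $|J_a|/\rho\le d_a$, so its variance is at most $sd_a\le\epsilon^2d_a^2$. Therefore

$$\mathbb E\min(X_c,d_a)\ge\mathbb EX_c-\tfrac12\mathbb E|X_c-\mathbb EX_c|\ge d_a-\frac{e_a}\rho-\frac{\epsilon d_a}2.$$

Finally, the definition of $e_{a,\ell}$ gives

$$K\ge\sum_c\min(X_c,d_a)-\sum_c(X_c-Y_{c,a})-se_{a,\ell}.$$

Take expectations and divide by $td_a$ to obtain

$$\mathbb E\,\kappa_\ell\le\epsilon+\frac{e_a+\mathbb E\,e_{a,\ell}}{\rho d_a}\le2\epsilon.\qquad∎$$

### B.3 Bounding the Impurity

**Lemma 7.** *For $\ell\le\ell_a$, we have $\mathbb E\,G_\ell\le6\epsilon(3^\ell-1)$.*

*Proof.* Let $\ell<\ell_a$. The next round's vector is $f'=b^{-1}\sum_i\Pi_if$, whose mean over the permutations is $\tilde Af$. By Jensen's inequality,

$$\mathbb E_\Pi\|f'\|^2\ge\|\tilde Af\|^2\ge2f^\top\tilde Af-\|f\|^2.$$

By (5),

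$$f^\top\tilde Af\ge(1-\epsilon)f^\top Af\ge(1-2\epsilon-2\kappa_\ell-2G_\ell)\,\rho d_a.$$

Substitute $\|f\|^2=|J_a|-\rho d_aG_\ell$ and $\|f'\|^2=|J_a|-\rho d_aG_{\ell+1}$, and use $|J_a|\le\rho d_a$. This yields

$$\mathbb E_\Pi G_{\ell+1}\le3G_\ell+4\kappa_\ell+4\epsilon.$$

Lemma 6 now gives $\mathbb EG_{\ell+1}\le3\,\mathbb EG_\ell+12\epsilon$, and the claim follows by induction. ∎

### B.4 Proof of the Multi-Round Guarantee

In round $\ell=\ell_a$, Lemmas 6 and 7 give

$$\mathbb E[\epsilon+2\kappa_\ell+2G_\ell]\le5\epsilon+12\epsilon(3^{p-1}-1)\le4\cdot3^p\epsilon=\tfrac14.$$

By Markov's inequality and (5), with probability at least $1/2$,

$$f^\top Af\ge\tfrac12\rho d_a\ge\tfrac12\sum_gf_g.$$

Some row of $W$ then has weight at least $1/2$ on $I_a$. By (3) and (4), its entries are at most $1/(2d_a)$, so Lemma 4 shows that $a$ is covered. After $\lceil\log_2(n/\delta)\rceil$ independent runs, all good subspaces are covered with probability at least $1-\delta$.

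By Lemma 5, there are at most $2q/\rho$ strays. A covered subspace is lost only if it has more than $(\rho+1-\tau)d_a=\lfloor\rho/2\rfloor d_a\ge2d_a$ strays. Such subspaces have total dimension at most $q/\rho$. Adding those that are not good gives at most $17p\,3^pq/\rho$.

For the running time, note that $1/\epsilon\le\rho\le n$ and $s\le2^pd\le nm$. Every round therefore has polynomial size, uniformly in $p$. Each rescaling starts from the original integer columns, so bit lengths do not compound across rounds. ∎

## Appendix C: Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

Let the recovery instance have columns $x_h$ and $q_0\le N/(4z+2)$ outliers. We use the segmentation algorithm to compare each pair $i<j$.

Take two copies of the instance, one in each summand of $\mathbb R^m\oplus\mathbb R^m$. Let $v=(x_i,-x_j)$, and apply the integer matrix $\|v\|^2I-vv^\top$, whose kernel is the line through $v$. The columns $(x_i,0)$ and $(0,x_j)$ now coincide, and we merge them into one column $x_*$. Call the result a *gadget*.

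Run the segmentation algorithm, up to its time bound, on the direct sum of $2z+1$ such gadgets. A gadget votes for $i$ if the group of its $x_*$ contains more of its other columns from the first copy than from the second. Otherwise it votes for $j$. The majority decides which of $i$ and $j$ wins.

Suppose that exactly one of $i,j$ is an inlier. Then $v\notin U\oplus U$, so the two copies of $U$ remain independent, and their inliers remain in general position. The column $x_*$ is an inlier of the copy in which it was one before. The direct sum has $N$ inliers per subspace and at most $(4z+2)q_0\le N$ outliers, so it is an instance of Theorem 2(a).

At least $z+1$ gadgets contain no error. In each of them, the group of $x_*$ has at least $N-1$ other columns from the correct copy, and at most $q_0-1<N-1$ from the other copy. So the inlier wins.

Every inlier thus has at least $q_0$ wins, and every outlier has at most $q_0-1$. The $N$ columns with the most wins are exactly the inliers, and they span $U$. ∎

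### C.2 Proof of Theorem 5

The argument follows the hidden-set method of [21]. We use Hoeffding's inequality [22, Sec. 6]: a hypergeometric variable with $h$ draws exceeds its mean by $u$ or more with probability at most $e^{-2u^2/h}$.

Write $\mathbb R^{2d}=U_1\oplus U_2$. Choose generic integer inliers in $U_1$ and $U_2$, and generic integer outliers in $\mathbb R^{2d}$. Then any set of at most $2d$ columns, with at most $d$ from each $I_a$, is independent. Permute the columns uniformly at random.

Fix the algorithm's coins, and simulate it by answering each query $H$ with $\min(|H|,2d)$. The resulting queries and output do not depend on the permutation.

For each query, consider its first $\min(|H|,2d)$ elements. The number of them in $I_a$ is hypergeometric with mean at most $d(1-\gamma)$, so it exceeds $d$ with probability at most $e^{-\gamma^2d}$. If this happens for neither $a$, the simulated answer is correct. The real run therefore agrees with the simulation except with probability $2Qe^{-\gamma^2d}$.

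If the simulated output makes at most $N/4$ errors, then some group of size at most $n/2$ contains at least $3N/4$ columns of $I_1$ or of $I_2$. For a fixed group and a fixed $a$, this has probability at most $e^{-N/8}$. A union bound over at most $n$ groups and both values of $a$ completes the proof. ∎
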